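\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}

\title{Optimal Energy Growth Rates for Stabilization by Noise\\
under a One-Sided Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise can stabilize an unstable equilibrium, but its expected energy cost may grow exponentially with the horizon $T$. For locally Lipschitz drifts with $\langle x,f(x)\rangle\le L\|x\|^2$, Zhang, Zhu and Lin bounded the growth rate by $k^2+2L$, where $k$ is the gain of the controller. We determine the optimal rates for fully actuated systems. For $k^2>2L>0$ we construct two controllers of gain at most $k$ whose mean convergence time exceeds the bound for the linear controller by at most an arbitrarily small constant. The first uses a clock and one internal variable, and spends $O(e^{2LT}T^\gamma)$ for any prescribed $\gamma>0$. For $f(x)=Lx$, no controller with finite mean convergence time achieves $\gamma=0$. The second is a stationary feedback, and spends $O(e^{4LT}T^\gamma)$ for any prescribed $\gamma>1/2$. When time and energy are measured in the worst case over the drifts, no locally Lipschitz stationary feedback with finite mean convergence time achieves $\gamma=1/2$. Finally, under one extra growth condition at infinity, inserting pauses into the neural stabilizers of Zhang, Zhu and Lin lowers their guaranteed rate to $2L$, with an energy bound that holds almost surely.
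\end{abstract}

\section{Introduction}

A stabilizing controller is judged by how soon it brings the state near the target and by how much energy it uses. When the control enters only through the diffusion term,
\begin{equation}\label{sde}
\dd x_t=f(x_t)\,\dd t+u_t\,\dd B_t ,
\end{equation}
these two costs come from different trajectories. Typical trajectories determine the convergence time. The expected energy is dominated by rare trajectories that the noise pushes far from the target.

Zhang, Zhu and Lin \cite{nsc} estimated both costs for the linear controller $u=kx$ and for two neural controllers, the exponential stabilizer (ES) and the asymptotic stabilizer (AS). If $\langle x,f(x)\rangle\le L\|x\|^2$, each of their Theorems 4.1--4.3 bounds the energy up to the estimated convergence time $T$ by a multiple of $e^{(k^2+2L)T}$, where $k$ is the Lipschitz constant of the controller. For the linear controller this order is exact, so an improvement has to come from a different controller.

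In this article we weaken the noise on the rare trajectories only. This removes $k$ from the growth rate and barely changes the time. For locally Lipschitz drifts satisfying the above inequality with $L>0$, the contributions are:
\begin{itemize}
\item a controller with one internal variable and energy growth rate $2L$, and a proof that no nonanticipating controller with finite mean convergence time has a smaller rate for $f(x)=Lx$ (Theorems \ref{t:ms} and \ref{t:low2});
\item a stationary feedback with rate $4L$, and a time--energy inequality showing that $4L$ is the best worst-case rate of locally Lipschitz stationary feedback in every dimension (Theorems \ref{t:ts} and \ref{t:low4});
\item a pausing rule that gives the ES and the AS an almost sure energy bound with rate $2L$, under an extra growth condition at infinity (Theorem \ref{t:nn});
\item for the known drift $f(x)=Lx$ in dimension $d\ge2$, stationary feedbacks with rate arbitrarily close to $2L$, which do not exist for $d=1$ (Proposition \ref{p:fit}).
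\end{itemize}
In the first two results we also find the critical power of $T$ that multiplies the exponential. It is $0$ in the first and $1/2$ in the second.

\subsection{Related Works}

\paragraph{$\bullet$ Time and Energy of Stochastic Controllers}
The closest work is \cite{nsc}, whose setting and cost functionals we adopt. Time and energy estimates for neural controllers of delay equations appear in \cite{sync}. Stability and safety guarantees for neural drift controllers appear in \cite{fessnc}. Peng and Zhou \cite{peng} give upper bounds on the time and energy of a noise feedback that reaches the origin in finite time, which requires unbounded gain near the origin. These works analyze particular controllers. We know of no earlier determination of the optimal energy rate over a class of noise controllers.

\paragraph{$\bullet$ Stabilization by Noise and Classical Tools}
For the stability theory see \cite{mao,amr,khas}, and for recent exact thresholds under sampled observations see \cite{wen}. We borrow several known tools. The logistic martingale in Section \ref{s:ms} is the posterior probability process of sequential testing \cite{ps}. The formula for mean hitting times of scalar diffusions is standard \cite[Section 5.5]{ks}. Averaging over the direction of the state is Khasminskii's method \cite{khas}. The integral time bound for the AS is a diffusion analogue of a bound of Karp, Upfal and Wigderson \cite{kuw}, and the doubling of pauses is the familiar exponential backoff.

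\section{Preliminaries}

We study \eqref{sde} in $\R^d$ with a deterministic $x_0\neq0$ and an $r$-dimensional Brownian motion $B$. A \emph{controller} is a progressively measurable $\R^{d\times r}$-valued process $u_t$ with locally square integrable paths. It has \emph{gain at most $k$} if $\|u_t\|\le k\|x_t\|$. It is \emph{stationary} if $u_t=u(x_t)$.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and the Frobenius norm. For a stationary controller, $\Lc V=\nabla V^\top f+\frac12\operatorname{tr}(u^\top\nabla^2V\,u)$. The constant $C$ may change from line to line.

\begin{assumption}[One-Sided Growth]
Throughout, $L>0$ and $f\in\mathcal F_L$. Here $\mathcal F_L$ is the set of locally Lipschitz maps with $f(0)=0$ and $\langle x,f(x)\rangle\le L\|x\|^2$ for all $x$.
\end{assumption}

\begin{definition}[Time and Energy]
For $0<\epsilon<\|x_0\|$ and $T\ge0$, let
\[
\tau_\epsilon=\inf\{t:\|x_t\|=\epsilon\},\qquad
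\En_\epsilon(T)=\E\int_0^{\tau_\epsilon\wedge T}\|u_t\|^2\,\dd t .
\]
If a feedback makes the solution explode first, we set $\tau_\epsilon=\infty$ and stop the integral at the explosion.
\end{definition}

We fix $k>\sqrt{2L}$ and write
\[
\lambda=\frac{k^2}2-L,\qquad T_\epsilon=\frac1\lambda\log\frac{\|x_0\|}{\epsilon}.
\]

\begin{thm}[{\cite[Theorem 4.1]{nsc}}]
For $u(x)=kx$ one has $\E\tau_\epsilon\le T_\epsilon$ and, at $T=T_\epsilon$,
\begin{equation}\label{old}
\En_\epsilon(T)\le\frac{k^2\|x_0\|^2}{k^2+2L}\big(e^{(k^2+2L)T}-1\big).
\end{equation}
\end{thm}

\begin{definition}[ES and AS]\label{d:nn}
Let $u:\R^d\to\R^{d\times r}$ be $k_u$-Lipschitz with $u(0)=0$.

(i) We call $u$ an ES if there are $V\in C^2(\R^d)$ and constants $p,c_1>0$, $c_3\ge0$, $c_2<c_3/2$ such that
\[
V\ge c_1\|x\|^p,\qquad \Lc V\le c_2V,\qquad \|\nabla V^\top u\|^2\ge c_3V^2\qquad(x\ne0).
\]

(ii) For $\alpha\in(0,1)$ put $\delta_\varrho=\inf_{\|x\|\ge\varrho}\big(-\frac2\alpha\Lc\|x\|^\alpha\big)$. We call $u$ an AS at accuracy $\epsilon$ if $\delta_\epsilon>0$.
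\end{definition}

These conditions follow from the hypotheses of Theorems 4.2 and 4.3 in \cite{nsc}. Those theorems bound $\E\tau_\epsilon$ by, respectively,
\[
T^{\rm ES}_\epsilon=\frac{2}{c_3-2c_2}\log\frac{V(x_0)}{c_1\epsilon^p},\qquad
T^{\rm AS}_\epsilon=\frac{2(\|x_0\|^\alpha-\epsilon^\alpha)}{\alpha\delta_\epsilon}.
\]
They bound the energy at these horizons by \eqref{old} with $k_u$ in place of $k$.

\section{Designing Energy-Saving Stochastic Controllers}

The following elementary facts, proved in Appendix \ref{a:lin}, show what can be hoped for.

\begin{prop}\label{p:lin}
Let $f(x)=Lx$. Every controller of gain at most $k$ has $\E\tau_\epsilon\ge T_\epsilon$. For $u(x)=kx$, the energy $\En_\epsilon(T)$ is at least $1-\epsilon^2/\|x_0\|^2$ times the right side of \eqref{old}.
\end{prop}

We therefore keep the gain, allow a small extra time $\Delta>0$, and reduce the energy. None of the three designs below depends on $\epsilon$ or on the horizon. The first two use $r=1$ and need no knowledge of $f$ beyond $L$.

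\subsection{Modulated Stabilizer}\label{s:ms}

Given $\gamma\in(0,1)$ and $\Delta>0$, let $m_j=N(j+1)^{1+\gamma/2}$ for $j\ge0$. Here $N\ge2$ is so large that $k^2\sum_j m_j^{-1}\le\lambda\Delta$. The \emph{modulated stabilizer} (MS) is
\[
u_t=\kappa_tx_t,\qquad \kappa_t=k\Big(1-\frac{M_t}{m_{\lfloor t\rfloor}}\Big),\qquad
\dd M_t=\kappa_tM_t\,\dd B_t,\quad M_0=1 .
\]
The scalar $M_t$ records the factor by which the injected noise has amplified the state. The gain fades as $M_t$ approaches a slowly rising ceiling.

\subsection{Tapered Stabilizer}

A feedforward network has no clock or memory, so stationary controllers are of separate interest. Given $\gamma>1/2$ and $R>0$, let $\beta=\gamma+1/2$. The \emph{tapered stabilizer} (TS) is $u(x)=\kappa\big(\log(\|x\|/R)\big)\,x$, where $\kappa>0$ and
\[
\kappa(y)^2=\begin{cases}k^2,&y\le1,\\[2pt]
\min\{k^2,\ 2L(1+\beta/y)+k^2/y^2\},&y>1.\end{cases}
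\]
Its gain decreases to the critical value $\sqrt{2L}$ at infinity. Since $-\kappa\le\kappa'\le0$ almost everywhere, its symmetric Jacobian has eigenvalues in $[\kappa+\kappa',\kappa]\subset[0,k]$. Hence the TS is $k$-Lipschitz.

\subsection{Pausing a Neural Stabilizer}

Let $u$ be an ES or an AS, and let $K\ge2$. The \emph{paused controller} works in runs $j=0,1,\dots$, with $s_0=0$. Run $j$ applies $u(x_t)$ from time $s_j$ until
\[
\rho_j=\inf\{t\ge s_j:\ \|x_t\|=K^{j+1}e^{Lt}\|x_0\|\}.
\]
If $\rho_j<\infty$, the control is then zero until $s_{j+1}=\rho_j+2^j$. This needs no retraining and no new actuator.

\section{Convergence Time and Energy Cost}

We begin with the MS and the lower bound that matches it. The proofs are in Appendices \ref{a:ms} and \ref{a:low2}.

\begin{thm}[Estimation for MS]\label{t:ms}
Let $\gamma\in(0,1)$ and $\Delta>0$. The MS has gain at most $k$. There is $C=C(L,k,\gamma,\Delta,N)$ such that, for all $f\in\mathcal F_L$, $0<\epsilon<\|x_0\|$ and $T\ge0$,
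\[
\left\{\begin{aligned}
&\E\tau_\epsilon\le T_\epsilon+\Delta,\\
&\En_\epsilon(T)\le C\|x_0\|^2(1+T)^\gamma e^{2LT}.
\end{aligned}\right.
\]
\end{thm}

\begin{thm}[Lower Bound for All Controllers]\label{t:low2}
Let $f(x)=Lx$ and $0<\epsilon<\|x_0\|$. Every controller with $\E\tau_\epsilon<\infty$, whatever its gain, satisfies
\[
\limsup_{T\to\infty}e^{-2LT}\En_\epsilon(T)=\infty .
\]
\end{thm}

For stationary feedback the optimal worst-case rate is twice as large. The next two theorems are proved in Appendices \ref{a:ts} and \ref{a:low4}.

\begin{thm}[Estimation for TS]\label{t:ts}
Let $\gamma>1/2$. There is $C=C(L,k,\gamma)$ such that, for all $f\in\mathcal F_L$, $0<\epsilon<\|x_0\|\le R$ and $T\ge0$, the TS satisfies
\[
\left\{\begin{aligned}
&\E\tau_\epsilon\le T_\epsilon+C(\|x_0\|/R)^{2\lambda/k^2},\\
&\En_\epsilon(T)\le CR^2(1+T)^\gamma e^{4LT}.
\end{aligned}\right.
\]
In particular, if $R/\|x_0\|$ is large enough, then $\E\tau_\epsilon\le T_\epsilon+\Delta$ for all $\epsilon$.
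\end{thm}

\begin{thm}[Time--Energy Inequality]\label{t:low4}
There is an absolute constant $C_0$ with the following property. Let $u:\R^d\to\R^{d\times r}$ be locally Lipschitz away from $0$, and let $0<\epsilon\le\|x_0\|/16$. For this feedback put
$\overline{\mathcal T}=\sup_{f\in\mathcal F_L}\E\tau_\epsilon$ and $\overline\En(t)=\sup_{f\in\mathcal F_L}\En_\epsilon(t)$. Then
\begin{equation}\label{te}
\int_0^\infty\bigg(\frac{\|x_0\|^2e^{4Lt}}{\|x_0\|^2+\overline\En(t)}\bigg)^2\dd t\le C_0\,\overline{\mathcal T}.
\end{equation}
For $d=1$, the inequality holds with both suprema replaced by the values at $f(x)=Lx$.
\end{thm}

\begin{remark}
A bound $\overline\En(t)\le C(1+t)^{1/2}e^{4Lt}$ would make the integral in \eqref{te} diverge. So Theorem \ref{t:ts} fails at $\gamma=1/2$ for every such feedback. Since $\overline\En$ is nondecreasing, \eqref{te} also gives, at each single horizon $T$,
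\begin{equation}\label{pointwise}
\|x_0\|^2+\overline\En(T)\ge\|x_0\|^2\bigg(\frac{e^{8LT}-1}{8C_0L\,\overline{\mathcal T}}\bigg)^{1/2}.
\end{equation}
This applies even to feedbacks designed for a particular $\epsilon$ and $T$.
\end{remark}

We turn to the neural controllers. The proof is in Appendix \ref{a:nn}.

\begin{thm}[Estimation for Paused ES and AS]\label{t:nn}
Assume one of the following.
\begin{itemize}
\item[(i)] $u$ is an ES and $V(x)=O(\|x\|^p)$ as $\|x\|\to\infty$. Put $T^*_\epsilon=T_\epsilon^{\rm ES}$.
\item[(ii)] $u$ is an AS at accuracy $\epsilon$ and $\liminf_{\varrho\to\infty}\varrho^{-\alpha}\delta_\varrho>0$. Put
$T^*_\epsilon=\int_\epsilon^{\|x_0\|}2\varrho^{\alpha-1}\delta_\varrho^{-1}\dd\varrho$, so that $T^*_\epsilon\le T^{\rm AS}_\epsilon$.
\end{itemize}
For each $x_0$ and $\Delta>0$ there is $K\ge2$, independent of $\epsilon$, such that the paused controller satisfies
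\[
\left\{\begin{aligned}
&\E\tau_\epsilon\le T^*_\epsilon+\Delta,\\
&\int_0^T\|u_t\|^2\dd t\le\frac{k_u^2K^2\|x_0\|^2}{2L}(1+T)^{2\log_2K}e^{2LT}\quad\text{for all }T\ge0,\ \text{almost surely.}
\end{aligned}\right.
\]
\end{thm}

\begin{remark}
The two conditions at infinity are not assumed in \cite{nsc}. The one in (i) holds with $p=2$ for their quadratic Lyapunov network, because a $\tanh$ network is bounded. It also holds for their input convex network whenever its inner coordinate change is globally Lipschitz.

In case (ii) the time bound improves as well. Local Lipschitz continuity forces $\delta_\epsilon=O(\epsilon^\alpha)$, so $T_\epsilon^{\rm AS}$ is at least of order $\epsilon^{-\alpha}$, and the energy bound of \cite{nsc} is exponential in $\epsilon^{-\alpha}$. If $\inf_{\varrho>0}\varrho^{-\alpha}\delta_\varrho>0$, then $T_\epsilon^*=O(\log(1/\epsilon))$, and our energy bound at $T_\epsilon^*+\Delta$ is polynomial in $1/\epsilon$.
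\end{remark}

\section{Examples}

\subsection{The Cost of High Accuracy}

Fix $x_0$ and $\Delta$, and evaluate the energy at $T=T_\epsilon+\Delta$. Up to powers of $\log(1/\epsilon)$, the bounds as $\epsilon\to0$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Controller & Growth rate & Energy & $L=1$, $k=6$\\
\midrule
Linear \cite{nsc} & $k^2+2L$ & $\epsilon^{-2-4L/\lambda}$ & $\epsilon^{-38/17}$\\
TS & $4L$ & $\epsilon^{-4L/\lambda}$ & $\epsilon^{-4/17}$\\
MS & $2L$ & $\epsilon^{-2L/\lambda}$ & $\epsilon^{-2/17}$\\
\bottomrule
\end{tabular}
\end{center}
The power of $1/\epsilon$ in the first row exceeds $2$ for every gain, whereas the other two tend to $0$ as $k\to\infty$. By \eqref{pointwise}, the second power is optimal in the worst case among locally Lipschitz stationary feedbacks with $\overline{\mathcal T}=O(T_\epsilon)$. The third is optimal for $f(x)=Lx$ among controllers that do not depend on $\epsilon$ and have finite mean convergence times. This follows from Theorem \ref{t:low2}, since $\En_\epsilon(T)$ does not decrease as $\epsilon$ decreases.

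\subsection{Feedback Fitted to a Known Drift}

For $d=1$, knowing that $f(x)=Lx$ does not help a stationary feedback to beat the rate $4L$. In higher dimensions it does, because the direction of the state can serve as memory. The proof is in Appendix \ref{a:fit}.

\begin{prop}\label{p:fit}
Let $d\ge2$, $f(x)=Lx$ and $\eta>0$. There are a globally Lipschitz feedback $u:\R^d\to\R^{d\times(d+1)}$ of gain at most $k$ and a constant $C$ such that, for all $0<\epsilon<\|x_0\|$ and $T\ge0$,
\[
\E\tau_\epsilon\le(1+\eta)T_\epsilon+C,\qquad \En_\epsilon(T)\le C\|x_0\|^2e^{(2L+\eta)T}.
\]
\end{prop}

So the last sentence of Theorem \ref{t:low4} does not extend to any $d\ge2$.

\section{Conclusion and Future Works}

Under the one-sided growth condition, the best worst-case growth rate of the energy is $2L$ for general noise controllers and $4L$ for locally Lipschitz stationary ones. Both are attained with the gain of the linear controller and almost its time bound.

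The improvement concerns long horizons, or equivalently high accuracy, and our constants grow as $\Delta\to0$. Theorem \ref{t:low2} concerns one controller over all horizons, so it does not exclude a time-dependent controller that defers its cost past one prescribed horizon. Two problems remain open here: (i) the best stationary rate for a general known drift in dimension $d\ge2$, and (ii) the optimal rates when the uncontrolled system has its own noise.

\appendix
\section{Appendix}

We repeatedly use \emph{Dynkin's inequality}. Suppose that $Z_0$ is deterministic and that, up to a stopping time $\tau$, we have $Z\ge0$ and $\dd Z_t\le(b_t-a_t)\dd t+\dd\mathcal N_t$. Here $a,b\ge0$ and $\mathcal N$ is a continuous local martingale. Localization and Fatou's lemma give
\[
\E Z_{t\wedge\tau}+\E\int_0^{t\wedge\tau}a_s\,\dd s\le Z_0+\E\int_0^{t\wedge\tau}b_s\,\dd s .
\]
We also use the standard fact that, for $f\in\mathcal F_L$ and bounded gain, the solution neither explodes nor reaches $0$. We write $\theta=x/\|x\|$ and $\theta_0=x_0/\|x_0\|$.

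\subsection{Proof of Proposition \ref{p:lin}}\label{a:lin}

The drift of $\log\|x_t\|$ is $L+(\frac12\|u_t\|^2-\|\theta_t^\top u_t\|^2)/\|x_t\|^2\ge-\lambda$, and its martingale part has a bounded integrand. If $\E\tau_\epsilon<\infty$, optional stopping gives $\log(\epsilon/\|x_0\|)\ge-\lambda\E\tau_\epsilon$.

For $u=kx$, the process $e^{-(k^2+2L)t}\|x_t\|^2$ is a martingale. Stopping it at $t\wedge\tau_\epsilon$ gives
\[
\E[\|x_t\|^2;\,t<\tau_\epsilon]\ge(\|x_0\|^2-\epsilon^2)e^{(k^2+2L)t}.
\]
Multiply by $k^2$ and integrate. \qed

\subsection{Proof of Theorem \ref{t:ms}}\label{a:ms}

On $[j,j+1]$, the points $0$ and $m_j$ are equilibria of the equation for $M$, whose coefficient is smooth. By induction, $0<M_t<m_j$ on this interval. Thus $0<\kappa_t<k$, and $M$ is a martingale with mean $1$. By It\^o's formula,
\begin{equation}\label{logx}
\dd\log\|x_t\|\le(L-\kappa_t^2/2)\,\dd t+\kappa_t\,\dd B_t=L\,\dd t+\dd\log M_t .
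\end{equation}

\emph{Time.} We have $L-\kappa_t^2/2\le-\lambda+k^2M_t/m_{\lfloor t\rfloor}$. Dynkin's inequality for $\log(\|x_t\|/\epsilon)$ gives
\[
\lambda\E\tau_\epsilon\le\log(\|x_0\|/\epsilon)+k^2\sum_jm_j^{-1}\le\lambda(T_\epsilon+\Delta).
\]

\emph{Energy.} Put $q=\gamma/2$, $c=k^2q(1-q)/2$, and $\Phi_j(z)=z^q(m_j-z)^{1-q}$ for $0<z<m_j$. Differentiation gives
\[
\tfrac12k^2z^2(1-z/m_j)^2\,\Phi_j''(z)=-c\,\Phi_j(z).
\]
Since $\Phi_j$ is bounded, $\E\Phi_j(M_t)=e^{-c(t-j)}a_j$ on $[j,j+1]$, where $a_j=\E\Phi_j(M_j)$.

Let $\eta_j=(m_{j+1}/m_j-1)^{1-q}\le C(j+1)^{q-1}$. Using subadditivity of $z\mapsto z^{1-q}$ twice,
\[
\Phi_{j+1}(z)\le\Phi_j(z)+\eta_jz^qm_j^{1-q}\le\Phi_j(z)+\eta_j\big(\Phi_j(z)+z\big).
\]
Hence $a_{j+1}\le(1+\eta_j)e^{-c}a_j+\eta_j$. The coefficient of $a_j$ is at most $e^{-c/2}$ for large $j$, so iteration gives $a_j\le C(j+1)^{q-1}$.

For $t\in[j,j+1)$ put $\xi=M_t/m_j\in(0,1)$. Then
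\[
\kappa_t^2M_t^2=k^2m_j^2\xi^2(1-\xi)^2\le k^2m_j^2\xi^q(1-\xi)^{1-q}=k^2m_j\Phi_j(M_t).
\]
By \eqref{logx}, $\|x_t\|\le\|x_0\|e^{Lt}M_t$. Therefore
\[
\E\|u_t\|^2\le k^2\|x_0\|^2e^{2Lt}m_ja_j\le C\|x_0\|^2e^{2Lt}(1+t)^{2q}.
\]
Integrate over $[0,T]$. \qed

\subsection{Proof of Theorem \ref{t:low2}}\label{a:low2}

Suppose the limit superior is finite. By monotonicity, $\En_\epsilon(t)\le Ce^{2Lt}$ for all $t\ge0$. The process $Y_t=e^{-L(t\wedge\tau_\epsilon)}\langle\theta_0,x_{t\wedge\tau_\epsilon}\rangle$ is a local martingale with
\[
\E\langle Y\rangle_t\le\sum_{0\le j\le t}e^{-2Lj}\En_\epsilon(j+1)\le C(1+t).
\]
So $Y_t$ has mean $\|x_0\|$ and variance at most $C(1+t)$. On $\{\tau_\epsilon\le t\}$ we have $Y_t\le\epsilon$. Cantelli's one-sided Chebyshev inequality gives
\[
\Pb(\tau_\epsilon>t)\ge\Pb(Y_t>\epsilon)\ge\frac{(\|x_0\|-\epsilon)^2}{(\|x_0\|-\epsilon)^2+C(1+t)} .
\]
The right side is not integrable, so $\E\tau_\epsilon=\infty$. \qed

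\subsection{Proof of Theorem \ref{t:ts}}\label{a:ts}

For a positive continuous function $w$, let $W$ be a primitive of $1-w$, and define
\begin{equation}\label{G}
\Gc\phi=\frac Lw\big(\phi''+(w-1)\phi'\big),\qquad J(y)=e^{W(y)}\int_y^\infty w(z)e^{-W(z)}\,\dd z .
\end{equation}
If $J$ is finite and $\phi'=J/L$, then $\Gc\phi=-1$.

Here we take $w=2L/\kappa^2$, $W(0)=0$ and $y_t=\log(\|x_t\|/R)$, so that $y_0\le0$. For a nondecreasing $\phi\in C^2$, the drift of $\phi(y_t)$ is at most $\frac{\kappa^2}2(\phi''-\phi')+L\phi'=\Gc\phi$.

\emph{Time.} As $y\to\infty$ we have $1-w=\beta/y+O(y^{-2})$, so $e^{-W}=O(y^{-\beta})$. Since $\beta>1$, $J$ is finite. For $y\le0$ we have $1-w=a$ with $a=2\lambda/k^2$. Hence
\[
J(y)\le\frac{1-a}a+J(0)e^{ay}=\frac L\lambda+J(0)e^{ay}\qquad(y\le0).
\]
Dynkin's inequality now gives
\[
\E\tau_\epsilon\le\frac1L\int_{\log(\epsilon/R)}^{y_0}J(y)\,\dd y\le T_\epsilon+\frac{J(0)}{aL}\,e^{ay_0}.
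\]

\emph{Energy.} Choose a positive nondecreasing $h\in C^2(\R)$ that is constant for $y\le0$ and equals $e^{2y}y^{-\gamma}$ for large $y$. As $y\to\infty$,
\[
\frac{\Gc h}h=L\Big(1+\frac\beta y\Big)\Big(2-\frac{3\gamma}y\Big)+L\Big(2-\frac\gamma y\Big)+O(y^{-2})
=4L-\frac{L(2\gamma-1)}y+O(y^{-2}).
\]
Thus $\Gc h\le4Lh+C$ on $\R$, and so $\E h(y_t)\le Ce^{4Lt}$. Similarly, $\Gc e^{3y}\le\Lambda e^{3y}$ with $\Lambda=3L+3k^2$, so $\E e^{3y_t}\le e^{\Lambda t}$. Splitting according to whether $y_t\le\Lambda t$, we get
\[
\E e^{2y_t}\le C(1+\Lambda t)^\gamma\,\E h(y_t)+e^{-\Lambda t}\,\E e^{3y_t}\le C(1+t)^\gamma e^{4Lt}.
\]
Finally, $\|u_t\|^2\le k^2R^2e^{2y_t}$, and we integrate over $[0,T]$. \qed

\subsection{Proof of Theorem \ref{t:low4}}\label{a:low4}

We first prove the scalar inequality and then reduce the general case to it.

\begin{lem}\label{l:scalar}
Let $b:(0,\infty)\to\R^{1\times r}$ be locally Lipschitz. Let $\dd X=LX\,\dd t+b(X)\,\dd B$ with $X_0>0$, up to the hitting time $\tau$ of $X_0/8$. Put $\En(t)=\E\int_0^{t\wedge\tau}\|b(X_s)\|^2\dd s$. Then, with an absolute constant $C_0$,
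\[
\int_0^\infty\bigg(\frac{X_0^2e^{4Lt}}{X_0^2+\En(t)}\bigg)^2\dd t\le C_0\,\E\tau .
\]
\end{lem}

\begin{proof}
There is no explosion before $\tau$, because $e^{-Lt}X_t$ is a positive local martingale. We may assume $\E\tau<\infty$. In this proof $C$ denotes absolute constants.

\emph{Step 1: the noise does not vanish.} Suppose $b(c)=0$ for some $c>X_0/8$. Once $X\ge c$, it stays in $[c,\infty)$; to see this, apply It\^o's formula and Gronwall's lemma to $((c-X)_+)^2$. Since $\tau<\infty$ almost surely, $X<c$ on $[0,\tau]$. Then $X_{t\wedge\tau}$ is a bounded submartingale, and $X_0\le\E X_\tau=X_0/8$, a contradiction.

So $w(y)=2Le^{2y}/\|b(e^y)\|^2$ is positive and continuous on $[y_0-2,\infty)$, where $y_t=\log X_t$ and we used $e^2<8$. On this half-line $y_t$ has the generator $\Gc$ of \eqref{G}.

\emph{Step 2: the time bounds $J$.} Let $\omega$ be continuous, $[0,1]$-valued and zero for large $y$. The function
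\[
\phi(y)=\frac1L\int_{y_0-2}^ye^{W(s)}\int_s^\infty\omega(z)w(z)e^{-W(z)}\,\dd z\,\dd s
\]
is bounded and satisfies $\Gc\phi=-\omega$. Optional stopping at the hitting time of $y_0-2$, which precedes $\tau$, gives $\phi(y_0)\le\E\tau$. Letting $\omega\uparrow1$ yields $\int_{y_0-2}^{y_0}J\le L\E\tau$. Hence $J(y_*)\le L\E\tau$ for some $y_*\in[y_0-2,y_0-1]$.

The claim is unchanged when $X$ is multiplied by a positive constant. We may therefore assume $y_*=0$ and $y_0\in[1,2]$, and we take $W(0)=0$. Since $(e^{-W})'\le we^{-W}$,
\begin{equation}\label{J0}
\int_0^\infty we^{-W}\le L\E\tau,\qquad e^{-W}\le1+L\E\tau\quad\text{on }[0,\infty).
\end{equation}

\emph{Step 3: two test functions.} Let $v$ solve the Riccati equation
\[
v'=(4-v)(3-v)-wv,\qquad v(0)=2 .
\]
The right side is positive at $v=0$ and negative at $v=3$. So $v$ exists on $[0,\infty)$ and $0<v<3$. Put
\[
h(y)=\exp\int_0^y(4-v),\qquad \psi(y)=1+\int_0^ye^{2z}v(z)\,\dd z .
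\]
Direct differentiation gives
\begin{equation}\label{hpsi}
\Gc h=4Lh,\qquad \Gc\psi=\tfrac12\|b\|^2(12-6v+v^2)\le6\|b\|^2,
\end{equation}
and $\big(\log(h^2e^{W-4y}/v)\big)'=-3(v-2)^2/v$. Therefore
\begin{equation}\label{ident}
h(y)^2\le\frac32\,e^{4y-W(y)}\exp\Big(-3\int_0^y\frac{(v-2)^2}v\Big).
\end{equation}
We claim that
\begin{equation}\label{key}
h^2\le C\psi^2e^{-W}\quad\text{on }[0,\infty).
\end{equation}
For $y\le1$ this follows from \eqref{ident} and $\psi\ge1$. For $y>1$ let $I=\int_{y-1}^y1/v$. By the Cauchy--Schwarz inequality, $\psi(y)\ge e^{2y-2}\int_{y-1}^yv\ge e^{2y-2}/I$. Since $(v-2)^2/v\ge4/v-4$, the last factor in \eqref{ident} is at most $e^{12-12I}$. Thus $h^2e^W/\psi^2\le\frac32e^{16}I^2e^{-12I}\le C$, which proves \eqref{key}.

\emph{Step 4: a bound at a fixed time.} Let $\zeta\le\tau$ be the first time that $y_t=0$, and write $\E_t[F]=\E[F(y_t);\,t<\zeta]$. Fix $t$ with $\En(t)<\infty$. Doob's inequality for $e^{-Ls}X_s$ gives $\E\sup_{s\le t\wedge\zeta}X_s^2<\infty$. By \eqref{J0} and \eqref{ident}, $h(y)e^{-2y}$ is bounded. So the local martingale $e^{-4Ls}h(y_s)$, stopped at $t\wedge\zeta$, is a martingale. Since $h(0)=1$ and $h(y_0)\ge e$,
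\[
\E_t[h]\ge(h(y_0)-1)e^{4Lt}\ge e^{4Lt}.
\]
By \eqref{hpsi} and Dynkin's inequality, $\E_t[\psi]\le\psi(y_0)+6\En(t)\le C(1+\En(t))$. H\"older's inequality and \eqref{key} give
\[
\E_t[h]^3\le\E_t[\psi]^2\,\E_t[h^3/\psi^2]\le C\,\E_t[\psi]^2\,\E_t[he^{-W}].
\]
Combining these three bounds,
\begin{equation}\label{fixed}
\frac{e^{8Lt}}{(1+\En(t))^2}\le Ce^{-4Lt}\,\E_t[he^{-W}].
\end{equation}
This holds trivially when $\En(t)=\infty$.

\emph{Step 5: integration in time.} Let $\nu$ solve
\[
\nu'+(7-2v+w)\nu=we^{-W}/L,\qquad\nu(0)=0 .
\]
Then $\nu\ge0$. As $7-2v+w\ge1$, integrating the equation and using \eqref{J0} gives $\int_0^\infty\nu\le\E\tau$. Put $g(y)=\int_y^\infty\nu$. Then
\[
(\Gc-4L)(hg)=\frac Lw\,h\,\big(g''+(7-2v+w)g'\big)=-he^{-W}.
\]
Dynkin's inequality for $e^{-4Lt}(hg)(y_t)$ yields
\[
\int_0^\infty e^{-4Lt}\,\E_t[he^{-W}]\,\dd t\le h(y_0)g(y_0)\le e^8\,\E\tau .
\]
Together with \eqref{fixed} and $1\le X_0\le e^2$, this proves the lemma.
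\end{proof}

To prove the theorem, take $X_0=\|x_0\|$ and $b(\varrho)=\theta_0^\top u(\varrho\theta_0)$, with the same Brownian motion as in \eqref{sde}. It suffices to show that
\begin{equation}\label{red}
\E\tau\le\overline{\mathcal T},\qquad\En(t)\le\overline\En(t).
\end{equation}
For $d=1$ the single drift $f(x)=Lx$ gives this, since then $|x_t|=X_t$ up to $\tau\le\tau_\epsilon$.

For $d\ge2$ we use drifts that hold the state near one ray. Let
\[
f_n(x)=Lx-\frac{\|u(x)\|^2-\|\theta^\top u(x)\|^2}{2\|x\|}\,\theta+n\|x\|\big(\theta_0-\langle\theta_0,\theta\rangle\theta\big),
\]
multiplied by a $[0,1]$-valued Lipschitz cutoff that equals $1$ for $\|x\|\ge\epsilon$ and $0$ for $\|x\|\le\epsilon/2$. Then $f_n\in\mathcal F_L$. Up to $\tau_\epsilon$, the corresponding solution $x^n$ satisfies
\[
\dd\|x^n\|=L\|x^n\|\,\dd t+(\theta^n)^\top u(x^n)\,\dd B .
\]
Fix $t>0$ and $H>\|x_0\|$. Put $\varphi=1-\langle\theta_0,\theta^n\rangle=\frac12\|\theta^n-\theta_0\|^2$. Let $S_n$ be the first time that $\varphi=1$ or $\|x^n\|\notin(\epsilon,2H)$. Before $S_n$, the process $\varphi$ has drift $-n\varphi(2-\varphi)+O(1)$ and diffusion coefficient $O(1)$, uniformly in $n$. So the drift of $\varphi^4$ is at most $-4n\varphi^4+C\varphi^2\le C^2/(16n)$. Since $\varphi_0=0$, stopping at a level $z\in(0,1]$ gives
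\[
\Pb\Big(\sup_{s\le t\wedge S_n}\varphi_s\ge z\Big)\le\frac{C^2t}{16nz^4}.
\]
Hence $\E\sup_{s\le t\wedge S_n}\|\theta^n_s-\theta_0\|^2\to0$.

Let $S$ be the minimum of $t$ and the exit time of $X$ from $(\|x_0\|/8,H)$. The map $(\varrho,\theta)\mapsto\theta^\top u(\varrho\theta)$ is Lipschitz for $\epsilon\le\varrho\le2H$ and $\|\theta\|=1$. Doob's inequality and Gronwall's lemma therefore give
\[
\E\sup_{s\le S\wedge S_n}\big|\|x^n_s\|-X_s\big|^2\to0 .
\]
On $\{S_n\le S\}$, at time $S_n$ either $\varphi=1$ or $|\|x^n\|-X|\ge\|x_0\|/16$. So $\Pb(S_n\le S)\to0$. Thus, with probability tending to one, $x^n$ has $\tau_\epsilon>S$. Moreover $x^n\to X\theta_0$ uniformly on $[0,S]$ in probability. Fatou's lemma gives
\[
\E S\le\overline{\mathcal T},\qquad \E\int_0^S\|u(X_s\theta_0)\|^2\dd s\le\overline\En(t).
\]
Let $H\to\infty$, and in the first inequality also $t\to\infty$. Since $\|b(\varrho)\|\le\|u(\varrho\theta_0)\|$, this proves \eqref{red}. \qed

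\subsection{Proof of Theorem \ref{t:nn}}\label{a:nn}

\emph{Energy.} During a pause, $e^{-Lt}\|x_t\|$ does not increase. So run $j$ starts with $\|x_{s_j}\|\le K^je^{Ls_j}\|x_0\|$, and $\|x_t\|\le K^{j+1}e^{Lt}\|x_0\|$ throughout the run. During this run $t\ge s_j\ge2^j-1$, so $K^j\le(1+t)^{\log_2K}$. Hence, at all times,
\[
\|u_t\|\le k_uK(1+t)^{\log_2K}e^{Lt}\|x_0\|.
\]
Squaring and integrating gives the energy bound.

\emph{Runs rarely fail.} Let $A_j=\{\rho_j<\tau_\epsilon\}$. In case (i), choose $\bar c$ with $V(x)\le\bar c\max(\|x\|,\|x_0\|)^p$ for all $x$. Choose $\nu\in(0,1)$ with $2c_2\le(1-\nu)c_3$. Then
\[
\Lc V^\nu\le\nu V^\nu\big(c_2-(1-\nu)c_3/2\big)\le0 .
\]
Put $D=K^je^{Ls_j}\|x_0\|$. Run $j$ starts with $V\le\bar cD^p$ and can end only with $V\ge c_1K^pD^p$. By the maximal inequality for nonnegative supermartingales, the conditional probability of $A_j$ at time $s_j$ is at most $\pi_K=(\bar c/(c_1K^p))^\nu$. In case (ii), the same argument with $\|x\|^\alpha$ gives $\pi_K=K^{-\alpha}$. In both cases $\Pb(A_j)\le\pi_K^{j+1}$, and $\pi_K\to0$ as $K\to\infty$.

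\emph{Time.} For $\|x\|\ge\epsilon$ define, in the two cases respectively,
\[
\Theta(x)=\frac2{c_3-2c_2}\log\frac{V(x)}{c_1\epsilon^p},\qquad
\Theta(x)=\int_\epsilon^{\|x\|}\frac{2\varrho^{\alpha-1}}{\delta_\varrho}\,\dd\varrho .
\]
Then $\Theta\ge0$ and $\Theta(x_0)=T_\epsilon^*$. During runs, and before $\tau_\epsilon$, we have $\dd\Theta(x_t)\le-\dd t+\dd\mathcal N_t$ for a local martingale $\mathcal N$, which we keep constant during pauses. In case (i) this follows from $\Lc\log V\le c_2-c_3/2$. In case (ii), $\delta_\varrho$ is continuous and nondecreasing. So $\Theta=F(Z)$, where $Z=\|x\|^\alpha$ and $F$ is concave and $C^1$ with $F'(Z)=2/(\alpha\delta_{\|x\|})$. The It\^o--Tanaka formula gives $\dd F(Z)\le F'(Z)\dd Z$, and the drift of $Z$ is at most $-\alpha\delta_{\|x\|}/2$.

Pause $j$ starts at some radius $\varrho\ge\|x_0\|$, and the radius stays below $\varrho e^{L2^j}$ during it. So the increase of $\Theta$ from the start of this pause to any moment in it is at most, respectively,
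\[
\frac{2\big(\log(\bar c/c_1)+pL2^j\big)}{c_3-2c_2},\qquad
\frac{2L\,2^j}{\inf_{z\ge\|x_0\|}z^{-\alpha}\delta_z}.
\]
Adding the length $2^j$ of the pause, we obtain, with $C$ independent of $K$ and $\epsilon$,
\[
\Theta(x_{t\wedge\tau_\epsilon})+t\wedge\tau_\epsilon\le T_\epsilon^*+C\sum_{j\ge0}2^j\mathbf 1_{A_j}+\mathcal N_{t\wedge\tau_\epsilon}.
\]
For $\pi_K<1/2$, localization gives $\E\tau_\epsilon\le T_\epsilon^*+C\pi_K/(1-2\pi_K)$. This is at most $T_\epsilon^*+\Delta$ for large $K$. \qed

\subsection{Proof of Proposition \ref{p:fit}}\label{a:fit}

Write $x=(x',x_d)$, and let $\vartheta\in[0,\pi]$ be the angle between $x$ and the positive $x_d$-axis. For small $\delta>0$ put
\[
a^2=k^2-(d-1)\delta^2\ge k^2/2,\qquad s=(a^2\sin^22\vartheta+\delta^2)^{1/2}.
\]
Define $u(0)=0$ and
\[
u(x)=\chi\cdot\Big[\,a\begin{pmatrix}-x'\\x_d\end{pmatrix},\ \ \delta\|x\|(I_d-\theta\theta^\top)\Big],
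\]
where $\chi\in(0,1]$ is a smooth function of $s/\delta$ chosen below. This feedback is positively homogeneous of degree one and smooth away from $0$, hence Lipschitz. Also $\|u(x)\|=\chi k\|x\|$.

\emph{Energy.} Let $P(x)=\|x\|^4s^2=4a^2\|x'\|^2x_d^2+\delta^2\|x\|^4$. The second-order operator of the first column of $u$ multiplies $\|x'\|^2x_d^2$ by $-2a^2\chi^2$. All other second-order terms in $\Lc P$ are $O(\chi^2\delta^2\|x\|^4)$. So, for some $A\ge1$ depending only on $d$ and $k$,
\[
\Lc P\le4LP+k^2\chi^2\|x\|^4(A^2\delta^2-s^2).
\]
Fix $\chi_0\in(0,1)$ with $k^2\chi_0^2A^2\le2\eta$. Choose $\chi\in[\chi_0,1]$ equal to $\chi_0$ for $s\le A\delta$ and to $1$ for $s\ge2A\delta$. Since $P\ge\delta^2\|x\|^4$, we get $\Lc P\le(4L+2\eta)P$. Hence
\[
\E\|x_t\|^2\le\delta^{-1}(\E P(x_t))^{1/2}\le(k/\delta)\|x_0\|^2e^{(2L+\eta)t},
\]
which gives the energy bound.

\emph{Time.} The direction $\theta_t$ is a diffusion on the unit sphere with a smooth elliptic generator $\mathcal A$. The sphere is connected because $d\ge2$, so there is a unique invariant law, and it has a smooth density. On functions of $\vartheta$, It\^o's formula gives
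\[
\mathcal A\phi=\frac{\chi^2}2\big(s(s\phi')'+(d-2)\delta^2\cot\vartheta\,\phi'\big)=\frac{\chi^2s}{2Q}(Qs\phi')',
\]
where
\[
Q(\vartheta)=\exp\Big((d-2)\int_{\pi/2}^\vartheta\frac{\delta^2\cot z}{s(z)^2}\,\dd z\Big)\le1 .
\]
Testing invariance against all $\phi$ with $\phi'\in C_c^\infty(0,\pi)$ shows that the invariant density of $\vartheta$ is proportional to $Q/(\chi^2s)$. The drift of $\log\|x_t\|$ is
\[
\ell=L+\chi^2\big(k^2/2-a^2\cos^22\vartheta\big)=L-\chi^2\big(k^2/2-(d-2)\delta^2-s^2\big).
\]
Its invariant mean is therefore
\[
\bar\ell=L-\frac{\big(k^2/2-(d-2)\delta^2\big)Z_\delta-\int_0^\pi Qs}{Z_\delta+\int_0^\pi(\chi^{-2}-1)Q/s},\qquad Z_\delta=\int_0^\pi\frac Qs .
\]
Let $\delta\to0$. By dominated convergence, $Q\to1$ pointwise on $(0,\pi)$. Since $1/|\sin2\vartheta|$ is not integrable, Fatou's lemma gives $Z_\delta\to\infty$. The other two integrals stay bounded. Indeed $Qs\le k$, while $(\chi^{-2}-1)Q/s$ is at most $\chi_0^{-2}\delta^{-1}$ and vanishes outside a set of length $O(\delta)$. So $\bar\ell\to-\lambda$, and we fix $\delta$ with $\bar\ell\le-\lambda/(1+\eta)$.

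By the Fredholm alternative, there is a smooth $\phi$ on the sphere with $\mathcal A\phi=\bar\ell-\ell$. Adding a constant makes $\phi\ge0$. The process $\log(\|x_t\|/\epsilon)+\phi(\theta_t)$ has constant drift $\bar\ell$. Dynkin's inequality gives
\[
\E\tau_\epsilon\le\frac{\log(\|x_0\|/\epsilon)+\max\phi}{|\bar\ell|}\le(1+\eta)T_\epsilon+C,
\]
which completes the proof. \qed

\end{document}
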